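# False data injection attack on gated consensus filters: capture and the cutwidth of the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common response to a χ² alarm is to discard the observation that raised it. We ask how many sensors an attacker needs to turn this response against a Kalman-consensus filter, so that all $N$ nodes reject their genuine observations and can be steered to a false target. The process is marginally stable, and each node observes all of it under bounded noise. The filter has small constant gains and runs on a connected graph of bounded degree.

For an undisturbed process and noise that is small relative to the alarm threshold, the number of sensors needed at a time is of the order of the *cutwidth* of the graph. The upper bound is constructive. The lower bound covers all attacks that are static or change location slowly, meaning that sensors are counted over windows of order $N^2$ slots. Thus $O(\sqrt N)$ sensors at a time capture a planar network.

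If the process drifts steadily, a number independent of $N$ suffices on planar networks. On a $D$-dimensional grid of side $n$, with small noise and small drift $\delta$, a fixed set of $\Theta(\min\{n,1/\delta\}^{D-1})$ sensors is necessary and sufficient. In contrast, for an undisturbed process and small noise, clipping the innovations confines a static attack on $m$ sensors to $O(m)$ nodes.

## I. Introduction

Many cyber-physical systems estimate a process without a fusion center. Each node combines its own observations with its neighbors' estimates, for example by the Kalman-consensus filter (KCF) [2]. In a false data injection (FDI) attack, the observations of some nodes are falsified. The usual safeguard is a χ² test on the innovation at each node.

Attack design has mostly treated this test as a constraint. Linear attacks that evade it appear in [3], and zero-alarm attacks on its windowed version in [4]. Choraria, Chattopadhyay, Mitra and Ström [1] posed the problem of steering *all* estimates of a KCF towards a target under a bound on the alarm probability. Their filter does not react to alarms. Practical filters often do react, by dropping the suspect data; see [5], [6] for distributed schemes of this kind. Secure estimation theory suggests that a fixed fraction of bad sensors should be tolerable. A centralized decoder can withstand just under half [7], and distributed filters that saturate the innovation withstand a constant fraction [8], [9].

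Discarding carries a risk, since a node whose estimate is wrong will reject correct data. Shen et al. [10] observed such a take-over experimentally in the fusion filter of a single vehicle. We know of no earlier result on its cost in a network. This paper determines that cost for the model of Section II, which has a marginally stable process, full-state sensors, bounded noise and small constant gains. The contributions are as follows.

1. On any graph of cutwidth $W$, an attacker who moves through the network holding $O(W)$ sensors at a time makes every node reject its genuine observations, if the process is undisturbed. One sensor then steers all estimates to a false target (Theorem 1, Proposition 1).
2. If also the noise is small and the degrees are bounded, every static or slowly moving attack needs $\Omega(W)$ sensors, whatever signals it injects (Theorem 2).
3. Under a steady drift, the number needed at a time is independent of $N$ on bounded-degree planar and minor-free graphs (Theorem 3).
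4. On grids, with small noise and drift, we find the exact order of the number needed by a *static* attack, the class considered in [1] (Theorem 4).

Cutwidth is known to govern the curing of epidemics [11] and the spread of conventions in coordination games [12]. Moving a front along a narrow ordering of the nodes is an idea from that literature and from graph searching [13]. There the node states are binary. Here they are unbounded vectors, the attacker's force on a node is bounded, and injected error can be stored and released later. The lower bound must rule out any gain from such storage.

Section II gives the model and Section III the error dynamics. Sections IV and V contain the attacks and the matching lower bounds. Section VI discusses defenses and Section VII concludes. The proofs are in the appendices.

## II. System model

Norms are Euclidean unless marked otherwise, a prime denotes transposition, and inequalities between vectors in $\mathbb R^N$ are entrywise.

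### A. Sensing and estimation model

The nodes $\mathcal N=\{1,\dots,N\}$, $N\ge2$, form a connected undirected graph with degrees at most $\Delta$ and Laplacian $L$. For $S\subseteq\mathcal N$, let $\partial S$ be the number of edges leaving $S$. The *cutwidth* $W$ is the minimum, over all orderings of the nodes, of the largest $\partial S$ among initial segments $S$.

The process and the observations are
$$x(t+1)=Ax(t)+w(t),\qquad y_k(t)=x(t)+v_k(t),$$
with $x(t)\in\mathbb R^q$. Node $k$ receives $\tilde y_k(t)$, which equals $y_k(t)$ unless the node is attacked. It forms the innovation $z_k(t)=\tilde y_k(t)-\hat x^{(k)}(t)$ and runs the KCF in predictor form:
$$\hat x^{(k)}(t+1)=A\Big[\sum_jP_{kj}\hat x^{(j)}(t)+f_k(t)\Big],\qquad f_k(t)=(1-I_k(t))G_kz_k(t).\tag{1}$$
Here $P=I-cL$, $c>0$ is the consensus gain, and $I_k(t)\in\{0,1\}$ indicates an alarm. We call (1) the *gated* filter. Its error is $e_k(t)=\hat x^{(k)}(t)-x(t)$.

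### B. The χ² detector

We use only two properties of the detector. There are radii $0<\tau\le\bar\tau$ and a window $J\ge1$ such that:

- **(D1)** $I_k(t)=1$ if $\|z_k(t)\|>\bar\tau$.
- **(D2)** $I_k(t)=0$ if $\|z_k(i)\|\le\tau$ for all $t-J<i\le t$.

Innovations before time $0$ are zero. The test $\sum_{i=t-J+1}^tz_k(i)'\Sigma_k^{-1}z_k(i)\ge\eta$ of [1] has both properties, with $\bar\tau^2=\eta\max_k\lambda_{\max}(\Sigma_k)$ and any $\tau^2<\eta\min_k\lambda_{\min}(\Sigma_k)/J$.

The following holds throughout, unless stated otherwise.

**Assumption 1.**

1. $\|A\|\le1$, and $A$ has an eigenvalue of modulus one.
2. Each $G_k$ is symmetric with $gI\preceq G_k\preceq\bar gI$, where $g>0$ and $c\Delta+\bar g\le1/2$.
3. $\|v_k(t)\|\le\nu$ and $\|e_k(0)\|\le\nu$ for all $k,t$.

We write
$$h=\bar\tau+\nu,\qquad b=g\tau,\qquad F=\bar g\bar\tau,\qquad\rho=h/b .$$
Then $\|f_k\|\le F$, $b\le F\le h/2$ and $\rho\ge2$.

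Let $A\zeta=\lambda\zeta$ with $\zeta\neq0$ and $|\lambda|=1$. Since $I-A'A\succeq0$, we have $A'A\zeta=\zeta$. Fix a unit vector $\xi(0)$ in the real span of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$, and put $\xi(t)=A^t\xi(0)$. These are unit vectors, and $\xi(t+1)'A=\xi(t)'$. For $A=I$, $\xi$ is any fixed direction.

The process is *undisturbed* if $w=0$. It has *drift* $\delta\ge0$ if $-\xi(t+1)'w(t)\ge\delta$ for all $t$. In particular, an undisturbed process has drift $0$. A disturbance whose accumulated effect is bounded can be absorbed into $v_k$.

### C. FDI attack

In each slot the attacker selects some nodes and sets their $\tilde y_k(t)$ arbitrarily. It does not alter messages or computations. The attack has *budget* $(m,T)$ if any $T$ consecutive slots involve at most $m$ distinct sensors, as for the mobile adversaries of [14]. A static attack on $m$ sensors has budget $(m,T)$ for every $T$.

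The attacker *pushes* node $k$ by making $z_k(t)=\tau\xi(t)$. This needs only that node's current estimate. A node is *primed* at time $t$ if it is pushed in all of the slots $t-J+1,\dots,t$.

### D. The capture problem

Let $s_k(t)=\xi(t)'e_k(t)$. The network is *captured* at time $t$ if $s_k(t)>h$ for all $k$. By (D1), every genuine observation is then discarded. Let $m^*(T)$ be the least $m$ for which an attack of budget $(m,T)$ achieves capture.

Our upper bounds use push schedules fixed in advance, which work for all admissible noise. Our lower bounds hold even if the attacker knows the noise beforehand.

Capture solves the steering problem of [1] for this filter.

**Proposition 1.** *Let the process have drift $\delta\ge0$, and let the network be captured at time $t_0$.*

*(a) If the attack stops, the network stays captured forever.*

*(b) Let $x^*(t+1)=Ax^*(t)$ and $\xi(t_0)'(x^*(t_0)-x(t_0))>h$. An attack on any one sensor, with innovations of norm at most $\tau$, makes $\hat x^{(k)}(t)-x^*(t)\to0$ geometrically for all $k$.*

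*Proof.* See Appendix A. ∎

## III. Error dynamics under attack

We bound the vector error from both sides by scalar systems. From (1), under drift $\delta$,
$$s(t+1)\ge Ps(t)+\delta\mathbf 1+\sigma(t),\qquad\sigma_k(t)=\xi(t)'f_k(t).\tag{2}$$
If the attack consists of pushes, then (D1) and (D2) give
$$\sigma_k\ge-h/2\ \text{ always},\qquad\sigma_k\ge0\ \text{ if }|s_k|>h,\qquad\sigma_k\ge b\ \text{ if }k\text{ is primed}.\tag{3}$$

**Lemma 1.** *Suppose that (2) and (3) hold and $s(0)\ge-h\mathbf 1$. Let $p(0)=0$. Suppose that for each $k$ and $t$ one of the following holds:*

- *(a) $p_k(t+1)\le0$;*
- *(b) $k$ is primed at time $t$, and $p_k(t+1)\le(Pp(t))_k+\delta+b$;*
- *(c) $p_k(t)>3h$ and $p_k(t+1)\le(Pp(t))_k+\delta$;*
- *(d) $p_k(t+1)\le(Pp(t))_k+\delta-h/2$.*

*Then $s(t)+2h\mathbf 1\ge p(t)$ for all $t$. In particular, the network is captured when $\min_kp_k(t)>3h$.*

We call such a sequence $p(t)$ a *barrier*.

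For the opposite direction, suppose that
$$\|w(t)\|\le\delta,\qquad\bar g\nu+\delta\le g\tau/4.\tag{4}$$
Put $\theta=2^{-J}\tau$ and $\kappa=(1/c+2\Delta/g)/\theta$. For $u\ge0$, define $S(u)=\{k:u_k>\theta\}$ and
$$\Phi(u)_k=\begin{cases}(Pu)_k-gu_k,&k\notin S(u),\\(Pu)_k+\delta,&k\in S(u).\end{cases}$$
Since $P_{kk}-g\ge1/2$, the map $\Phi$ preserves order and $\Phi(u)\ge u/2$.

**Lemma 2.** *Assume (4) and consider any attack. Let $a(t)\ge0$ satisfy $a_k(t)\ge2F$ whenever $k$ is attacked in one of the slots $t-J+1,\dots,t$. Let $u(0)=0$ and $u(t+1)=\Phi(u(t))+a(t)$. Then $\|e_k(t)\|\le u_k(t)+\tau/4$ for all $k,t$.*

The next lemma says that while $u$ rises everywhere, the boundary of $S(u)$ is limited by the total input.

**Lemma 3.** *Let $u,\mu\ge0$, and suppose that $u^+=\Phi(u)+\mu\ge u$. Put $B=\|\mu\|_1+\delta|S(u)|$. Then $|u_i-u_j|\le B/c$ on every edge, and*
$$\partial X\le\kappa B\quad\text{whenever }S(u)\subseteq X\subseteq S(u^+).$$

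*Proof of Lemmas 1–3.* See Appendix B. ∎

## IV. Attack design via a moving front

### A. The SWEEP algorithm

A region that already rejects its observations exerts no restoring force. The attacker therefore needs to work only at the boundary of that region. A push may be too weak to hold a sharp step against the consensus term, so the step must be smoothed. The following lemma does this with few nodes on any graph. The use of an $\ell^1$ penalty to obtain small support goes back to Brezis [15].

**Lemma 4.** *For each $S\subseteq\mathcal N$ there are $p^S\in[0,4h]^N$ and a set $\mathcal B(S)$ of at most $17\rho\,\partial S$ nodes with the following properties. For all $k$, $c|(Lp^S)_k|\le b/2$. For $k\notin\mathcal B(S)$, $p^S_k=4h\mathbf 1_S(k)$ and $(Lp^S)_k=0$.*

---

**The SWEEP algorithm**

**Input:** an ordering that attains $W$, and a block size $1\le\ell\le N$. Let $S_i$ be the set of the first $\min\{i\ell,N\}$ nodes.

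**For** $i=1,\dots,\lceil N/\ell\rceil$: push the nodes of $\mathcal B(S_{i-1})\cup\mathcal B(S_i)\cup(S_i\setminus S_{i-1})$ for $J+\lceil8\rho\rceil$ slots.

---

**Theorem 1.** *Let the process have drift $\delta\ge0$. SWEEP uses at most $34\rho W+\ell$ sensors per slot and captures the network at time $\lceil N/\ell\rceil(J+\lceil8\rho\rceil)$. Moreover, $m^*(T)\le70\rho W$ for every $T$.*

*Proof of Lemma 4 and Theorem 1.* See Appendix C. ∎

SWEEP eventually visits every node, although it holds few at once.

### B. Optimality of SWEEP

Let $T_0=\max\{J,\lceil20N^2(1/c+1/g)\rceil\}$.

**Theorem 2.** *Let $w=0$ and $\bar g\nu\le g\tau/4$. Under any attack of budget $(m,T_0)$, at every time, the nodes with $\|e_k\|>\tau$ induce a subgraph of cutwidth at most $10\kappa Fm$. Consequently, for every $T\ge T_0$,*
$$\frac{W}{10\kappa F}\le m^*(T)\le70\rho W.\tag{5}$$

*Proof.* See Appendix D. ∎

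Here $\kappa F$ and $\rho$ are bounded in terms of $c,g,\bar g,\Delta,J$ and $\bar\tau/\tau$. These bounds involve neither $N$ nor the χ² threshold $\eta$, so retuning the threshold does not change the order.

For bounded degrees, (5) gives $m^*=O(1)$ on a line and $O(\log N)$ on trees. It gives $O(\sqrt N)$ on planar graphs, by recursive separation [16], and $\Theta(N)$ on expanders.

### C. Gaussian noise and soft gates

The attack survives two changes of model at a higher cost. For these we prove failure at a given time, and claim neither permanence nor optimality.

**Corollary 1.** *Fix $q$, $J$ and the gain bounds.*

*(a) Let $w(t)$ and $v_k(t)$ be independent zero-mean Gaussian vectors with covariances of norm $O(1)$, and let the initial errors be $O(1)$. Let $\tau=\Omega(1)$ and $\bar\tau=O(\log N)$. Then SWEEP, with $O(\sqrt{NW\log N})$ sensors per slot, ends with every genuine innovation exceeding $\bar\tau$ in norm, with probability at least $1-1/N$.*

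*(b) Let $w=0$. Replace the gate by $f_k=\gamma(\|z_k\|)G_kz_k$, where $0\le\gamma\le1$, $\gamma(\tau)>0$, and $\varepsilon(r):=\bar g\sup_{y>r}y\gamma(y)\to0$ as $r\to\infty$. For fixed $\gamma,\tau,\nu$ and all sufficiently large $r$, $O(rW+\varepsilon(r)N)$ sensors per slot make all errors exceed $r$ simultaneously.*

*Proof.* See Appendix C. ∎

For Student-$t$ weights, $\varepsilon(r)=O(1/r)$, and part (b) gives $O(\sqrt{NW})$.

## V. Attack design for a drifting process

A region that rejects its observations cannot follow a moving process. The drift acts on the whole region, while the correction acts only on its boundary. A large enough region can therefore persist without the attacker.

### A. A budget independent of the network size

**Theorem 3.** *Let the process have drift $\delta>0$. Suppose that deleting at most $\delta^2N/(8h^2)$ edges leaves components of at most $K$ nodes. Then, for every $T$,*
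$$m^*(T)\le2K(\Delta+1)^{\lceil4h^2/(b\delta)\rceil}.$$

*Proof.* See Appendix E. ∎

In a planar graph, or a graph excluding a fixed minor, deleting $O(N/\sqrt K)$ nodes leaves components of at most $K$ nodes [16], [17]. For such graphs of bounded degree, the bound is thus independent of $N$. We have not optimized its dependence on $\delta$.

### B. Static attack on grids

**Theorem 4.** *Let the graph be the grid $\{0,\dots,n-1\}^D$. Let $w(t)=-\delta\xi(t+1)$, where $\delta\ge0$ and (4) holds. The least number of sensors with which a static attack captures the network is*
$$\Theta\big(\min\{n,\tau/\delta\}^{D-1}\big),$$
*where $\tau/0=\infty$. An attack of this size succeeds in $O(n^2)$ slots, and no attacked node ever raises an alarm. The constants depend only on $D,c,g,\bar g,J$ and $\bar\tau/\tau$.*

*Proof.* See Appendix F. ∎

This attack is not silent, since the honest nodes raise alarms. However, after capture the alarms mark exactly the honest sensors.

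Suppose that the network permanently retires any sensor that raises an alarm. The attack still works, because it uses (D2) only at attacked nodes. The attacker can then apply Proposition 1(b), sending zero innovations from its other sensors. No further alarm occurs, so the long-run deviation and the long-run alarm rate used in [1] are both zero.

## VI. Discussion of defenses

Linear resilience can be restored by changing either the response to large innovations or the graph. Part (a) below is a version, for our filter, of the known benefit of saturation [8], [9].

**Proposition 2.** *Let $w=0$ and $\bar g\nu\le g\tau/4$.*

*(a) Replace the gate by the clipped update $f_k=\min\{1,\tau/\|z_k\|\}G_kz_k$. Under a static attack on $m$ sensors, at most $3m\bar g/g$ nodes have error above $\tau$ at any time.*

*(b) Keep the gate, and put $\omega=\min\{c\lambda_2(L),g\}/5$. Suppose that at most $m\le\omega^2\theta^2N/(8JF^2)$ sensors are attacked per slot, with arbitrary switching. Then at least half of the nodes have error at most $\tau$ at every time.*

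*Proof.* See Appendix G. ∎

On a square grid under these conditions, a static attacker thus needs $\Theta(\sqrt N)$ sensors against discarding and $\Omega(N)$ against clipping, with the same gains.

## VII. Conclusions

For an undisturbed marginally stable process with small bounded noise, the resilience of the gated filter (1) to slowly moving attackers is of the order of the cutwidth. A steady drift reduces it to a constant on bounded-degree planar networks. The cause is that a misled node stops resisting, and clipping removes this cause.

Two questions remain open. We do not know whether fast switching can beat the cutwidth bound; Proposition 2(b) excludes this on expanders. We have also not treated sensors that observe only part of the state, or strictly stable or unstable processes.

## Appendix A: Proof of Proposition 1

(a) Under capture and with no attack, all $f_k$ vanish. Then (2) preserves $\min_ks_k>h$.

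(b) Let $d_k=\hat x^{(k)}-x^*$, and choose $R>0$ with $\|d_k(t_0)\|\le R$ for all $k$. Put $\beta=\min\{1/2,b/R\}$. At the attacked node, say node 1, set $z_1=-\beta G_1^{-1}d_1$. While the network is captured,
$$d_k(t+1)=A\sum_jQ_{kj}(t)d_j(t),$$
where $Q(t)$ is $P$ with $(1-I_1(t))\beta$ subtracted from its $(1,1)$ entry. This matrix is nonnegative and substochastic. Hence $\|d_k\|\le R$ and $\|z_1\|\le\beta R/g\le\tau$.

Each $s_k(t+1)$ is at least a convex combination of the $s_j(t)$ and of $\xi(t)'(x^*(t)-x(t))$. The last quantity is nondecreasing and exceeds $h$, so capture persists. After $J$ slots, (D2) gives $I_1=0$. From then on $Q$ is constant and irreducible, with one row sum below one. Its spectral radius is therefore below one, and $\|A\|\le1$ gives the claim. ∎

## Appendix B: Proofs of Lemmas 1–3

**Lemma 1.** We first show by induction that $s\ge-2h\mathbf 1$. If $s_k<-h$, then $\sigma_k\ge0$ and $(Ps)_k\ge-2h$. If $s_k\ge-h$, then $P_{kk}\ge1/2$ gives $(Ps)_k\ge-3h/2$, and $\sigma_k\ge-h/2$. In both cases $s_k(t+1)\ge-2h$.

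Now assume $s(t)+2h\mathbf 1\ge p(t)$. Case (a) follows from the bound just proved. In the other cases, (2) gives
$$s_k(t+1)+2h\ge(Pp(t))_k+\delta+\sigma_k .$$
By (3), $\sigma_k\ge b$ in case (b), $\sigma_k\ge0$ in case (c) because $s_k>h$, and $\sigma_k\ge-h/2$ in case (d). ∎

**Lemma 2.** Put $r_k=\|e_k\|-\tau/4$. By (4), $\nu\le\tau/4$, so $r(0)\le0$. If $k$ is not attacked at time $t$ and accepts its observation, then
$$e_k(t+1)=A\Big[(P_{kk}I-G_k)e_k+\sum_{j\ne k}P_{kj}e_j+G_kv_k\Big]-w .$$
Since $\|P_{kk}I-G_k\|\le P_{kk}-g$, condition (4) gives
$$r_k(t+1)\le(Pr)_k-gr_k .$$
If $k$ discards its observation, then $r_k(t+1)\le(Pr)_k+\delta$. In every case, $r_k(t+1)\le(Pr)_k+F+\delta$. All three bounds are nondecreasing in $r$.

Assume $r\le u$ up to time $t$. There are three cases.

- Node $k$ is attacked in one of the last $J$ slots. Then the third bound suffices, because $\delta+g\theta\le F$ and $\Phi(u)_k\ge(Pu)_k-g\theta$.
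- It is not, and $u_k(t)>\theta$. Then the first two bounds are both at most $\Phi(u)_k$.
- It is not, and $u_k(t)\le\theta$. Since $\Phi(u)\ge u/2$, we have $u_k\le\tau/2$ throughout the window. There $\|z_k\|\le u_k+\tau/4+\nu\le\tau$. By (D2) the observation is accepted, and the first bound applies. ∎

**Lemma 3.** Write $S=S(u)$. Summing the definition of $u^+$ over all nodes gives
$$\sum_k(u^+_k-u_k)+g\sum_{k\notin S}u_k=B .$$
All terms are nonnegative and $g\le1$. Hence $\sum_{k\notin S}u_k\le\sum_{k\notin S}u_k^+\le B/g$. In particular, $|S(u^+)\setminus S|\le B/(g\theta)$.

Next, $u^+\ge u$ implies $cLu\le\mu+\delta\mathbf 1_S$. Summing this over any set $Y$ gives
$$c\sum_{i\in Y,\ j\notin Y,\ i\sim j}(u_i-u_j)\le B .$$
If $Y$ is a superlevel set of $u$, all terms are nonnegative. This proves the bound on edges.

For $Y=S$, each edge in the sum has $u_i>\theta$. Thus $\theta\,\partial S\le B/c+\Delta B/g$. Finally, $\partial X\le\partial S+\Delta|S(u^+)\setminus S|\le\kappa B$. ∎

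## Appendix C: Proofs of Lemma 4, Theorem 1 and Corollary 1

**Lemma 4.** Let $\chi=4h\mathbf 1_S$, and let $p$ minimize
$$\tfrac c2p'Lp+\tfrac b2\|p-\chi\|_1$$
over $\mathbb R^N$. Truncation to $[0,4h]$ increases neither term, so we may take $p\in[0,4h]^N$.

Put $\epsilon_k=\operatorname{sign}(p_k-\chi_k)$ and $E=\{k:\epsilon_k\ne0\}$. Optimality gives $c|(Lp)_k|\le b/2$ for all $k$, and $c(Lp)_k=-b\epsilon_k/2$ on $E$. The sign function is monotone, so $\epsilon'L(p-\chi)\ge0$, edge by edge. Therefore
$$\tfrac b2|E|=-c\,\epsilon'Lp\le-c\,\epsilon'L\chi\le c\|L\chi\|_1=8ch\,\partial S .$$

Let $\mathcal B(S)$ consist of $E$, the neighbors of $E$, and the endpoints of the edges leaving $S$. A node outside this set has $p_k=\chi_k$, and all its neighbors have the same value. Since $c(\Delta+1)\le1$,
$$|\mathcal B(S)|\le(\Delta+1)|E|+2\partial S\le(16\rho+2)\partial S\le17\rho\,\partial S .\qquad∎$$

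**Theorem 1.** The number of sensors follows from Lemma 4. Note that $\mathcal B(\emptyset)=\emptyset$, $p^\emptyset=0$ and $p^{\mathcal N}=4h\mathbf 1$. In stage $i$, let $p(t)$ stay at $p^{S_{i-1}}$ for $J$ slots, and then move linearly to $p^{S_i}$ in $\lceil8\rho\rceil$ slots. We check that this is a barrier.

In the first part of the stage, the nodes of $\mathcal B(S_{i-1})$ are already primed from the previous stage. They satisfy (b). Every other node has value $0$ or $4h$ and zero Laplacian, so it satisfies (a) or (c).

In the second part, all pushed nodes are primed. Each coordinate of $p$ changes by at most $b/2$ per slot, and $cLp\le(b/2)\mathbf 1$. So these nodes satisfy (b). Every other node has the same value, $0$ or $4h$, and zero Laplacian in both profiles. It again satisfies (a) or (c).

Lemma 1 now gives capture. The first part of a stage can be prolonged at will. Take $\ell=1$ and let each stage last at least $T$ slots. A window of $T$ slots then meets at most two stages, so $m^*(T)\le2(34\rho W+1)\le70\rho W$. ∎

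**Corollary 1.** (a) Regard $x^\circ(t)=A^tx(0)$ as the process and $x-x^\circ+v_k$ as the observation noise. Take
$$\ell=\min\{N,\lceil\sqrt{NW\log N}\rceil\},\qquad\nu=C(N/\ell)\log N ,$$
where $C$ is a large constant. Then $\rho=O(\nu)$, and SWEEP lasts $T=O(N\nu/\ell)=O(\nu^2/(C\log N))$ slots.

Since $\|A\|\le1$, the new noise has covariance $O(T)$ up to time $T$. By a Gaussian tail bound and a union bound, with probability at least $1-1/N$ its norm is $O(\sqrt{T\log(NT)})$ for all $k$ and all $t\le T$. This is at most $\nu$ when $C$ is large. On this event Theorem 1 applies up to time $T$. The number of sensors per slot is at most $\min\{N,O(\nu W+\ell)\}=O(\sqrt{NW\log N})$.

(b) Put $h=2(r+\nu)$, $b=g\tau\gamma(\tau)$, $J=1$ and $\varepsilon=\varepsilon(r)$. Take $r$ so large that $h\ge2\bar g\sup_yy\gamma(y)$ and $36\varepsilon\le b$.

While $\varepsilon t\le h/2$, the variables $s_k(t)+\varepsilon t$ satisfy (2) and (3), with forces $\sigma_k+\varepsilon$. Indeed, $|s_k+\varepsilon t|>h$ implies that the genuine innovation has norm above $r$. The proof of Theorem 1 uses only (2) and (3), and SWEEP lasts $T\le18\rho N/\ell$ slots. With $\ell=\max\{1,\lceil36\varepsilon N/b\rceil\}$ we have $\varepsilon T\le h/2$. Hence $s_k(T)>h/2\ge r$ for all $k$. ∎

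## Appendix D: Proof of Theorem 2

A *$K$-crusade* is a sequence of sets $\emptyset=X_0,X_1,\dots,X_r$ with $|X_i\setminus X_{i-1}|\le1$ and $\partial X_i\le K$. Any number of nodes may be removed in a step. The following lemma and its uncrossing proof are those of Bienstock and Seymour [13], written for edge cuts.

**Lemma 5.** *If a $K$-crusade ends in a superset of $Y$, then $Y$ induces a subgraph of cutwidth at most $K$.*

*Proof.* Intersect all sets with $Y$ and work in the induced subgraph, so that $X_r$ is the whole node set. Among such $K$-crusades of length $r$, choose one that minimizes $\sum_i\partial X_i$, and then $\sum_i|X_i|$.

Suppose that $X_{i-1}\not\subseteq X_i$, so that $2\le i<r$. If $\partial(X_{i-1}\cup X_i)<\partial X_i$, replace $X_i$ by the union. Otherwise submodularity gives $\partial(X_{i-1}\cap X_i)\le\partial X_{i-1}$; replace $X_{i-1}$ by the intersection. Either change gives a $K$-crusade that contradicts minimality. So the sets increase by at most one node at a time, and they define the required ordering. ∎

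If $m=0$, Lemma 2 gives the result. So let $m\ge1$ and $B=10Fm$. Call a set *reachable* if it ends a $\kappa B$-crusade. If $\mathcal N$ is reachable, Lemma 5 proves the claim. Assume from now on that it is not.

**Step 1: epochs.** Let $\mathcal T_i=[iT_0,(i+1)T_0)$. Let $a^i$ equal $2F$ on the sensors attacked during $\mathcal T_{i-1}\cup\mathcal T_i$, and $0$ elsewhere. Then
$$\|a^i\|_1\le4Fm,\qquad\|\max(a^i,a^{i+1})\|_1\le6Fm .$$
Since $T_0\ge J$, Lemma 2 applies with $\delta=0$ and $a(t)=a^i$ on $\mathcal T_i$. Every node with $\|e_k(t)\|>\tau$ lies in $S(u(t))$. By Lemma 5, it suffices to show that $S(u(t))$ always lies in a reachable set.

Put $d(t)=u(t+1)-u(t)$, and call $t$ *quiet* if $\|d(t)\|_1\le4Fm$. We show by induction that each $\mathcal T_i$ contains a quiet time $t_i$ for which $S(u(t_i))$ lies in a reachable set. For $i=0$, take $t_0=0$.

**Step 2: a rising majorant.** Given $t_i$, let $\mu=\max(a^i,a^{i+1})+|d(t_i)|$, entrywise. Then $\|\mu\|_1\le B$. Define
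$$\bar u(t_i)=u(t_i),\qquad\bar u(t+1)=\Phi(\bar u(t))+\mu .$$
The first step satisfies $\bar u(t_i+1)\ge u(t_i+1)+|d(t_i)|\ge\bar u(t_i)$. Since $\Phi$ preserves order, $\bar u$ is nondecreasing in time. For the same reason, $u(t)\le\bar u(t)$ for $t_i\le t\le(i+2)T_0$.

By Lemma 3, $\partial S(u(t_i))\le\kappa B$, so $S(u(t_i))$ is itself reachable. By Lemma 3 again, adding one node at a time, every $S(\bar u(t))$ is reachable. Hence $S(u(t))$ lies in a reachable set for $t_i\le t\le(i+2)T_0$.

Moreover $S(\bar u(t))\ne\mathcal N$. The edge bound of Lemma 3 therefore gives, on the same interval,
$$0\le u_k(t)\le U:=\theta+NB/c .$$

**Step 3: the next quiet time.** Let
$$H(u)=\tfrac c2u'Lu+\tfrac g2\sum_k\min\{u_k,\theta\}^2 .$$
For $x,y\ge0$,
$$\min\{y,\theta\}^2\le\min\{x,\theta\}^2+2x\mathbf 1_{\{x\le\theta\}}(y-x)+(y-x)^2 .$$
Also $cL+gI\preceq I$, and $c(Lu)_k+gu_k\mathbf 1_{\{u_k\le\theta\}}=a_k-d_k$. Together these give
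$$H(u(t+1))-H(u(t))\le a(t)'d(t)-\tfrac12\|d(t)\|^2 .$$

Sum this over $t_i\le t<(i+2)T_0$. The terms $a(t)'d(t)$ telescope within each of the two epochs, and their total is at most $8FmU\le BU$. Since $cLu(t_i)\le\mu$, we have $2H(u(t_i))\le BU+gN\theta^2$. Using $H\ge0$ and $\theta\le B/(20g)$,
$$\sum_{t\in\mathcal T_{i+1}}\|d(t)\|^2\le3BU+gN\theta^2\le3NB^2(1/c+1/g).$$
By the choice of $T_0$, some $t_{i+1}\in\mathcal T_{i+1}$ satisfies
$$\|d(t_{i+1})\|_1^2\le N\|d(t_{i+1})\|^2\le\tfrac3{20}B^2<(4Fm)^2 .$$
This time is quiet, and by Step 2 the set $S(u(t_{i+1}))$ lies in a reachable set. The induction is complete.

The intervals $[t_i,(i+2)T_0]$ cover all times, which proves the first claim. Capture makes all errors exceed $\tau$, so it requires $W\le10\kappa Fm$. With Theorem 1, this gives (5). ∎

## Appendix E: Proof of Theorem 3

Call $p\ge0$ *self-sustaining* if each node $k$ satisfies one of the following:

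- $p_k=0$;
- $p_k>3h$ and $c(Lp)_k\le\delta$;
- $c(Lp)_k\le\delta-h/2$.

A barrier may rest at such a $p$ with no pushes, by (a), (c) and (d). In all three cases $c(Lp)_k\le\delta$. The vector $0$ is self-sustaining.

Put $M=4h^2/\delta$ and
$$\mathcal E(p)=\tfrac c2p'Lp+\sum_k\big(\tfrac h2\min\{p_k,4h\}-\delta p_k\big).$$
We show that a barrier can pass from any self-sustaining $p$ to another one whose energy $\mathcal E$ is lower by at least $h^2$.

**Choosing a component.** Let $X$ range over the components in the hypothesis. Then
$$\mathcal E(p+M\mathbf 1_X)-\mathcal E(p)\le cM\,p'L\mathbf 1_X+\tfrac c2M^2\partial X-2h^2|X| .$$
Sum over $X$. The first terms cancel, since $L\mathbf 1=0$. Also $\sum_X\partial X\le\delta^2N/(4h^2)$ and $c\le1/2$. So the sum is at most $-h^2N$, and some $X$ lowers $\mathcal E$ by at least $h^2$.

**The new profile.** For this $X$, let $\tilde p$ minimize $\mathcal E$ over the box $p\le\tilde p\le p+M\mathbf 1_X$. Then $\mathcal E(\tilde p)\le\mathcal E(p)-h^2$. If $\tilde p_k>p_k$, the left derivative in coordinate $k$ is nonpositive:
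$$c(L\tilde p)_k+\tfrac h2\mathbf 1_{\{\tilde p_k\le4h\}}\le\delta .$$
If $\tilde p_k=p_k$, then $(L\tilde p)_k\le(Lp)_k$. So $\tilde p$ is self-sustaining.

**Reaching it.** Let $R=\lceil M/b\rceil$ and $\varphi_k=M(1-\operatorname{dist}(k,X)/R)_+$. Then $c(L\varphi)_k\le c\Delta M/R\le b/2$. The support of $\varphi$ has at most $K(\Delta+1)^R$ nodes. Push these nodes, and keep the barrier at $p$ for $\max\{J,T\}$ slots.

Next use $p+\lambda\varphi$, raising $\lambda$ from $0$ to $1$ in steps of at most $b/(2M)$. The pushed nodes satisfy (b). At any other node the value is unchanged and $(L\varphi)_k\le0$, so its previous condition still holds. In the last step we may replace $p+\varphi$ by $\tilde p\le p+\varphi$, because (a)–(d) only bound the new value from above.

**Conclusion.** Repeating this drives $\mathcal E$ to $-\infty$. Since $\mathcal E(p)\ge-\delta\sum_kp_k$, we get $\max_kp_k\to\infty$. Summing $cLp\le\delta\mathbf 1$ over superlevel sets shows that differences across edges are at most $\delta N/c$. Hence $\min_kp_k>3h$ after finitely many stages. A window of $T$ slots meets at most two stages, which gives the budget. ∎

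## Appendix F: Proof of Theorem 4

### Lower bound

Let $m$ sensors $\mathcal A$ be attacked. Apply Lemma 2 with the constant input $2F\mathbf 1_{\mathcal A}$. Then $u(1)\ge u(0)$, so $u$ is nondecreasing in time. Capture forces $S(u(t))=\mathcal N$ for some $t$; in particular $m\ge1$. By Lemma 3, for every $j\le N$ there is a set $X$ with
$$|X|=j,\qquad\partial X\le\kappa(2Fm+\delta j).$$

The edge-isoperimetric inequality of the grid [18] gives $\partial X\ge|X|^{1-1/D}$ for $1\le|X|\le N/2$. Take $j=\lfloor\min\{N/2,(2\kappa\delta)^{-D}\}\rfloor$.

If $j\ge1$, then $\kappa\delta j\le j^{1-1/D}/2$. Hence $m\ge j^{1-1/D}/(4\kappa F)$, which has the required order. If $j=0$, then $\tau/\delta<2\kappa\tau=O(1)$, and $m\ge1$ suffices.

### Upper bound

Put $\Gamma=5h/c$. Suppose that $\varphi\in\mathbb R^N$, $0<\varepsilon\le h/2$ and a set $\mathcal A$ satisfy:

- (i) for $k\in\mathcal A$, $c(L\varphi)_k+\varepsilon\le\delta+b$;
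- (ii) for $k\notin\mathcal A$, $c(L\varphi)_k+\varepsilon\le\delta$, and some neighbor $j$ has $\varphi_j\ge\varphi_k+\Gamma$.

Push $\mathcal A$ in every slot. By (D2), these nodes never raise an alarm. Define
$$\psi(t)=\varphi+\big(\varepsilon(t-J)-\max_k\varphi_k\big)\mathbf 1,\qquad p(t)=\psi(t)_+ .$$

We claim that $p$ is a barrier. If $p_k(t+1)=0$, then (a) holds. Otherwise $t\ge J$ and
$$p_k(t+1)=\psi_k(t)+\varepsilon\le(Pp(t))_k+c(L\varphi)_k+\varepsilon .$$
This gives (b) on $\mathcal A$, and (c) off $\mathcal A$ when $p_k(t)>3h$. In the remaining case, $p_k(t+1)\le7h/2$. The neighbor in (ii) has $p_j(t)\ge\Gamma-\varepsilon$, so $(Pp(t))_k\ge c(\Gamma-\varepsilon)\ge4h$. Thus (d) holds.

Capture therefore occurs by time $J+1+(3h+\max\varphi-\min\varphi)/\varepsilon$. It remains to construct $\varphi$.

**A common term.** Let $\ell=\lceil10D\rho\rceil$. Define $\phi(0)=0$ and $\phi(i+1)-\phi(i)=\min\{(i+1)/\ell,1\}$. For a parameter $R$ and a node $k=(k_1,\dots,k_D)$, put
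$$\varphi^0_k=\Gamma\Big(R-\sum_i\phi(k_i)\Big)_+,\qquad\mathcal A=\{k:\varphi^0_k>0,\ \min_ik_i<\ell\}.$$
Since $\phi(i)\ge i-\ell$, we have $|\mathcal A|\le D\ell\min\{n,R+\ell+1\}^{D-1}$.

On the path $\{0,\dots,n-1\}$, the sum $\sum_{j\sim i}(\phi(j)-\phi(i))$ is at most $1/\ell$ for $i<\ell$, and at most $0$ otherwise. At a node with $\varphi^0_k>0$, taking positive parts can only lower $(L\varphi^0)_k$. At a node with $\varphi^0_k=0$, we have $(L\varphi^0)_k\le0$. Hence
$$c(L\varphi^0)_k\le5hD/\ell\le b/2\ \text{ on }\mathcal A,\qquad c(L\varphi^0)_k\le0\ \text{ off }\mathcal A .$$
The function $\varphi^0$ is nonincreasing in each coordinate. If $k\notin\mathcal A$ and $\varphi^0_k>0$, then lowering $k_1$ by one raises $\varphi^0$ by $\Gamma$.

**Case $\delta\le\tau/n$.** Take $R=Dn$, so that $\varphi^0>0$ everywhere. Take $\varepsilon=b/(2n)$ and
$$\varphi_k=\varphi^0_k+\frac{\varepsilon}{2c}(n-1-k_1)(n-k_1).$$
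The added term is nonincreasing in $k_1$. It contributes $-\varepsilon$ to $cL\varphi$ where $k_1>0$. It contributes $\varepsilon(n-1)$ on the face $k_1=0$, which lies in $\mathcal A$. So (i) and (ii) hold. We get $|\mathcal A|=O(n^{D-1})$ and capture time $O(n^2)$.

**Case $\delta>\tau/n$.** Take $R=20hD^2/\delta$, $\varepsilon=\delta/2$ and
$$\varphi_k=\varphi^0_k-\frac{\delta}{4cD}\sum_ik_i^2 .$$
The added term is nonincreasing in each coordinate and contributes at most $\delta/2$ to $cL\varphi$. It only remains to find the neighbor in (ii) when $\varphi^0_k=0$. In that case some $k_i\ge R/D$, because $\phi(i)\le i$. Lowering this coordinate by one raises $\varphi$ by at least $\delta R/(4cD^2)=\Gamma$.

So (i) and (ii) hold. We get $|\mathcal A|=O((\tau/\delta)^{D-1})$ and capture time $O((\tau/\delta)^2+n^2)=O(n^2)$. ∎

## Appendix G: Proof of Proposition 2

(a) Let $r_k=\|e_k\|-\tau/4$ and $\gamma=\min\{1,\tau/\|z_k\|\}$. As in Lemma 2, an honest node has $r_k(t+1)\le(Pr)_k-\gamma gr_k$. Since $\|z_k\|\le r_k+\tau/2$, we have $\gamma r_k\ge\min\{r_k,\tau/2\}$. An attacked node has $r_k(t+1)\le(Pr)_k+\bar g\tau$.

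Hence $r\le u$, where $u(0)=0$ and
$$u_k(t+1)=(Pu)_k-g\min\{u_k,\tau/2\}+\tfrac32\bar g\tau\mathbf 1_{\mathcal A}(k).$$
This recursion preserves order, so $u$ is nondecreasing in time. Summing over $k$ gives $g\sum_k\min\{u_k,\tau/2\}\le\frac32\bar g\tau m$. Thus at most $3m\bar g/g$ nodes have $u_k\ge\tau/2$.

(b) Apply Lemma 2 with $\|a(t)\|\le2F\sqrt{Jm}$. Suppose that $|S(u(t))|\le N/2$, and let $\Pi$ project onto the other coordinates. Write any vector as $y=\bar y\mathbf 1+y_\perp$ with $y_\perp\perp\mathbf 1$. Then
$$N\bar y^2\le2\|\Pi\bar y\mathbf 1\|^2\le4\|\Pi y\|^2+4\|y_\perp\|^2 .$$
It follows that $\omega I\preceq cL+g\Pi\preceq I$, and so
$$\|u(t+1)\|\le(1-\omega)\|u(t)\|+2F\sqrt{Jm}.$$
By induction, $\|u(t)\|\le2F\sqrt{Jm}/\omega$ and $|S(u(t))|\le4F^2Jm/(\omega\theta)^2\le N/2$ for all $t$. ∎
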